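# Quantum Key Repeaters Beyond Entanglement Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum key repeater turns two entangled links, which meet at an untrusted station, into secret key between their end points. The known schemes distil EPR pairs on at least one link, and Bäuml, Christandl, Horodecki and Winter asked whether one can do better. We show that one can. For every $\epsilon>0$ we construct two different finite-dimensional links, one bound entangled and the other with two-way distillable entanglement at most $\epsilon$, whose key repeater rate is at least $1-\epsilon$. We also prove, for all finite-dimensional links and all two-way protocols, that the key repeater rate is at most the distillable entanglement of the two links taken together, with the station on one side and both end points on the other. This answers a question of Christandl and Ferrara. It limits the advantage over distillation to a factor of two when the links are mirror images of each other.

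---

Noise restricts the distance over which two parties can exchange quantum signals, and with it the range of quantum key distribution. The standard remedy is the quantum repeater [1]. Alice and Bob each share a noisy link with a station run by Charlie. They distil Einstein-Podolsky-Rosen (EPR) pairs on both links, and Charlie joins the pairs by entanglement swapping. The resulting key is secret even from him.

On a single link, key does not require EPR pairs. Some states with positive partial transpose (PPT) yield secret key although their distillable entanglement $E_D$ is zero [2]. Bäuml, Christandl, Horodecki and Winter therefore introduced the quantum key repeater, in which any protocol is allowed, and asked whether it can outperform distillation [3]. Their results were negative, and they suggested that distillable entanglement may be the only kind that passes through a station.

Later work pointed the same way. Christandl and Ferrara bounded the repeater rate by the one-way distillable entanglement of the pair of links, for a class of key-correlated states and a station that receives no messages [4] (see also [5]). They asked whether such a bound holds for all states and protocols. Following the refutation of the PPT-squared conjecture [6], Blakaj, Theurer and Horodecki proved that the rate vanishes when the two links are jointly undistillable [7]. In particular it vanishes for two PPT links [7–9]. To our knowledge, no protocol has been shown to beat distilling EPR pairs on one link and using them to teleport a share of the other.

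In this work we give such a protocol. It produces almost one bit of key from a pair of links, neither of which has more than a negligible amount of distillable entanglement. We then prove the general two-way bound asked for in [4], which shows that an effect of this size needs distillable entanglement to be superadditive.

## Results

*The Benchmark*

Let Alice and Charlie share copies of $\rho$, and let Charlie and Bob share copies of $\tilde\rho$. All systems are finite-dimensional. The key repeater rate $K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)$ is the rate at which local operations and classical communication (LOCC) give Alice and Bob key that is secret from Charlie and the eavesdropper together (see Supplementary Note 1).

The standard repeater achieves $\min\{E_D(\rho),E_D(\tilde\rho)\}$. One can sometimes do better by distilling on one link only and teleporting Charlie's share of the other [3, 4]. But an EPR pair carries at most one bit of key across its link. Every scheme that begins by replacing one link with the EPR pairs distilled from it is therefore limited to
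$$\max\{E_D(\rho),E_D(\tilde\rho)\}.$$

*Key Passes Through Links With Almost No Distillable Entanglement*

Our main result, Theorem 8, is that for every $\epsilon>0$ there are a PPT state $\rho$ and a state $\tilde\rho$ with
$$E_D(\rho)=0,\qquad E_D(\tilde\rho)\le\epsilon,\qquad K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\ge1-\epsilon. \tag{1}$$
Here $E_D$ allows unlimited two-way communication and collective operations. Charlie makes one measurement on each copy of $\rho\otimes\tilde\rho$ and receives no messages. By taking tensor powers, the rate can be made arbitrarily large while $E_D(\tilde\rho)$ stays arbitrarily small.

The state $\tilde\rho$ hides EPR pairs behind a secret position. For each pair, Charlie and Bob share a long list of separable states, one of which differs from the rest. Bob's half of the pair has been coupled to a large noisy register by a unitary $U_j$, where $j$ is the position of the odd entry. If he knew $j$, he could undo the coupling.

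The ordinary entries are mixtures over an unextendible product basis [10]. No product measurement outcome can rule such a state out, so LOCC reveals little about $j$. The $U_j$ form a quantum expander [11], which makes this partial knowledge almost worthless. Together these two properties bound the distillable entanglement for any number of copies (Supplementary Note 2).

The orthogonal complement of an unextendible product basis supports a PPT state. If Alice and Charlie share copies of it, then after one measurement by Charlie the position $j$ can be found from Alice's and Bob's systems together. They never carry out this joint measurement. Its existence is enough to show that whatever Charlie teleports through the hidden pairs is kept from the eavesdropper. Charlie teleports his share of a PPT state that contains key, and the key reaches Bob (Supplementary Note 3).

The protocol draws on the activation of bound entanglement [12] and on the protocol of Smith and Yard [13], which was adapted to repeaters in [3]. The erasure states used there have large two-way distillable entanglement, which (1) has to avoid.

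*Bounding the Rate by the Joint Distillable Entanglement*

Our second result, Theorem 12, is that all $\rho$ and $\tilde\rho$ satisfy
$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le E_D^{C:AB}(\rho\otimes\tilde\rho), \tag{2}$$
where Alice and Bob count as one party on the right. The case in which the right hand side is zero is the rate statement of [7]. If the links are mirror images, that is $\rho_{AC_A}=\tilde\rho_{BC_B}$, we obtain
$$E_D(\rho)\le K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le2E_D(\rho). \tag{3}$$

The proof rests on the following observation. Giving Charlie a coherent copy of the final key would entangle him with Alice and Bob, and yet it changes neither the reduced state on Alice's side nor the one on Bob's side. By a result of Singh and Wilde [14], correlations between the two sides cannot increase what Charlie is able to distil. So this entanglement must already be distillable from the links (Supplementary Note 4).

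## Discussion

Equations (1) and (2) show in which sense distillable entanglement governs key repeaters. For the links taken separately it does not: no function of $E_D(\rho)$ and $E_D(\tilde\rho)$ that tends to zero with its arguments bounds the rate. In particular, the entanglement cost in the bound $\frac12E_C(\rho)+\frac12E_D(\tilde\rho)$ of [3] cannot be traded for $E_D(\rho)$ to bound the two-way rate. For the links taken together, the suggestion of [3] is correct.

Our example has three limitations. First, its dimension is enormous, and we have not tried to reduce it.

Second, we prove that $E_D(\tilde\rho)$ is small and do not claim that it is zero. A repeater with two exactly undistillable links would need a bound entangled state that has key and is not PPT. Bound entanglement without the PPT property is now known to exist [15], but the known examples have no key, and the existence of one with key is open [9, 16].

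Third, the two links are different. By (3), mirror-image links cannot show an unbounded advantage. We do not know whether they can show any advantage, that is, whether the factor two in (3) is needed.

## Supplementary Note 1

### Definitions

Logarithms are binary, $h$ is the binary entropy, and $\Phi_M$ is the standard maximally entangled state of Schmidt rank $M$. The fidelity is $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$. An LOCC protocol has any finite number of rounds and outcomes.

A private state with $m$ key bits [2] and its privacy test are
$$\gamma=2^{-m}\sum_{x,y}|xx\rangle\langle yy|\otimes V_x\sigma V_y^\dagger,\qquad \Pi_\gamma=2^{-m}\sum_{x,y}|xx\rangle\langle yy|\otimes V_xV_y^\dagger .$$
Here $x,y\in\{0,1\}^m$, while $\sigma$ is a state and the $V_x$ are unitaries on a bipartite shield. The operator $\Pi_\gamma$ is a projector with $\operatorname{tr}\Pi_\gamma\gamma=1$.

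The distillable entanglement $E_D$ and the distillable key $K_D$ are the optimal rates at which two-way LOCC produces EPR pairs and private bits with vanishing error. The key repeater rate [3] is
$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)=\inf_{\epsilon>0}\limsup_{n\to\infty}\,\sup\Big\{\frac mn:\big\|\operatorname{tr}_C\Lambda\big((\rho\otimes\tilde\rho)^{\otimes n}\big)-\gamma\big\|_1\le\epsilon\Big\},$$
where $\Lambda$ ranges over tripartite LOCC and $\gamma$ over private states with $m$ key bits.

We use the following standard facts.

* $E_D(\omega^{\otimes n})=nE_D(\omega)$, and $E_D$ vanishes on PPT states [17].
* If LOCC turns $\omega$ into $\omega_t$ with probability $p_t$, with $t$ announced, then $E_D(\omega)\ge\sum_tp_tE_D(\omega_t)$.
* The hashing inequality $E_D(\omega_{AB})\ge S(B)-S(AB)$ holds [18].
* If Alice and Bob obtain $X$ and $Y$ by local measurements on $\tau$, and $E$ purifies $\tau$, then $K_D(\tau)\ge H(X|E)-H(X|Y)$ [2, 18].

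### Two Ways to Bound Distillable Entanglement

**Lemma 1.** *If LOCC turns $\omega$ into a state with fidelity at least $F$ to $\Phi_{2^m}$, then $E_D(\omega)\ge(2F-1)m-1$.*

**Proof.** A Pauli twirl makes the output Bell-diagonal without changing its fidelity. Its marginals are then maximally mixed and its entropy is at most $1+2m(1-F)$. Apply the hashing inequality. ∎

A product vector always means a product across the cut between the two parties. Each factor may be entangled across copies. For Hermitian operators we write
$$Z\preceq Z'\quad\text{if}\quad\langle\psi|Z|\psi\rangle\le\langle\psi|Z'|\psi\rangle\ \text{ for all product vectors }\psi .$$
This relation is transitive and preserved by sums. Moreover,
$$Z\preceq Z'\ \text{ and }\ \sigma\text{ separable}\quad\Longrightarrow\quad Z\otimes\sigma\preceq Z'\otimes\sigma . \tag{4}$$
Indeed, $\sigma$ is a mixture of pure product states, and the partial inner product of a product vector with such a state is again a product vector.

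The next lemma is a variant of the bound on $E_D$ by measured relative entropy [19].

**Lemma 2.** *Let $\zeta$ be a state and $\Omega$ a separable positive operator with $\zeta^{\otimes n}\preceq\Omega^{\otimes n}$ for all $n$. Then $E_D(\zeta)\le\log\operatorname{tr}\Omega$.*

**Proof.** The operator
$$T=\frac{I+M\Phi_M}{M+1}=M\int d\varphi\;|\varphi\rangle\langle\varphi|\otimes|\bar\varphi\rangle\langle\bar\varphi|$$
is separable and satisfies $T\ge\Phi_M$. Separable states have fidelity at most $1/M$ with $\Phi_M$, so their expectation of $T$ is at most $2/(M+1)$.

Let $\Lambda$ be an LOCC channel. Its Kraus operators can be taken to be products. Hence $\Lambda^\dagger(T)$ is a nonnegative combination of projectors onto product vectors, and
$$\operatorname{tr}\Phi_M\Lambda(\zeta^{\otimes n})\le\operatorname{tr}\Lambda^\dagger(T)\zeta^{\otimes n}\le\operatorname{tr}\Lambda^\dagger(T)\Omega^{\otimes n}\le\frac{2(\operatorname{tr}\Omega)^n}{M+1}.$$
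The last step holds because $\Lambda(\Omega^{\otimes n})$ is separable. At any rate above $\log\operatorname{tr}\Omega$ the fidelity tends to zero. ∎

## Supplementary Note 2

### A Hidden EPR Pair

In this note we construct the state $\zeta$ from which the link between Charlie and Bob is built. We need two known objects.

The first is the Tiles basis [10] in $\mathbb C^3\otimes\mathbb C^3$, which consists of the five orthogonal real product vectors
$$|0\rangle(|0\rangle-|1\rangle),\quad(|0\rangle-|1\rangle)|2\rangle,\quad|2\rangle(|1\rangle-|2\rangle),\quad(|1\rangle-|2\rangle)|0\rangle,\quad(|0\rangle+|1\rangle+|2\rangle)^{\otimes2}.$$
No nonzero product vector is orthogonal to all five. Let $P$ project onto their span, and set
$$\nu_0=P/5,\qquad\nu_1=I/9,\qquad\beta=(I-P)/4 .$$
The states $\nu_0$ and $\nu_1$ are separable. The state $\beta$ is real and equal to its partial transpose, so it is PPT. By compactness, $\langle\psi|P|\psi\rangle$ has a positive minimum over unit product vectors [20]. Hence there is an absolute constant $\kappa$ with
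$$\nu_1\preceq\kappa\,\nu_0 . \tag{5}$$

The second is a family of quantum expanders [11]. For every $\lambda\in(0,1)$ there is an $N$ such that, for infinitely many dimensions $q$, there are unitaries $U_1,\dots,U_N$ on $\mathbb C^q$ for which
$$\mathcal E(Z)=\frac1N\sum_{j=1}^NU_jZU_j^\dagger\quad\text{satisfies}\quad\|\mathcal E(Z)\|_2\le\lambda\|Z\|_2\ \text{ whenever }\operatorname{tr}Z=0 . \tag{6}$$
Any constant-degree family gives this after taking a power. It is essential that $N$ does not grow with $q$.

Fix an integer $r\ge1$ and $\lambda\in(0,1)$. Take $N$ as above, put $R=9^{rN}$, and choose an expander of dimension
$$q\ge R^2/\lambda^2 . \tag{7}$$

A *cell* is a pair of qutrits, one held by Charlie and one by Bob. They share $N$ rows of $r$ cells, of total dimension $R$. Let $\sigma_0$ be the state in which every cell is $\nu_0$. For $1\le j\le N$, let $\sigma_j$ be the state in which the cells of row $j$ are $\nu_1$ and all others are $\nu_0$.

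In addition, each party holds a key qubit, and Bob holds a register $L=\mathbb C^q$. Let $W_j=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes U_j$ act on Bob's key qubit and $L$. Define
$$\zeta=\frac1N\sum_{j=1}^N\sigma_j\otimes W_j\Big(\Phi_2\otimes\frac{I_L}q\Big)W_j^\dagger . \tag{8}$$

With $\hat\Phi=\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ we have $\zeta=\hat\zeta+\Xi$, where
$$\hat\zeta=\frac1N\sum_j\sigma_j\otimes\hat\Phi\otimes\frac{I_L}q,\qquad \Xi=\frac1{2qN}\sum_j\sigma_j\otimes\big(|11\rangle\langle00|\otimes U_j+|00\rangle\langle11|\otimes U_j^\dagger\big).$$
We will compare $\Xi$ with the state $\Sigma=\sigma_0\otimes\hat\Phi\otimes I_L/q$. Both $\hat\zeta$ and $\Sigma$ are separable.

### Bound on the Distillable Entanglement

For $\mathbf j=(j_1,\dots,j_k)$ write $\sigma_{\mathbf j}=\sigma_{j_1}\otimes\dots\otimes\sigma_{j_k}$. The first lemma says that product vectors are insensitive to the position of the odd row, with a constant that does not depend on $N$. A similar use of unextendible product bases appears in [21].

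**Lemma 3.** *For all $k$ and $\mathbf j$, we have $\sigma_{\mathbf j}\preceq\kappa^{rk}\sigma_0^{\otimes k}$.*

**Proof.** Replace the $rk$ factors $\nu_1$ by $\kappa\nu_0$ one at a time, using (5). All other factors are separable at each step, so (4) applies. ∎

The second lemma says that tensor powers of the expander contract operators of low rank at an exponential rate.

**Lemma 4.** *Let each of $\mathcal E_1,\dots,\mathcal E_k$ be $\mathcal E$ or its adjoint. If $Z$ is an operator on $L^{\otimes k}$ of rank at most $R^k$, then*
$$\|(\mathcal E_1\otimes\dots\otimes\mathcal E_k)(Z)\|_2\le(2\sqrt\lambda)^k\|Z\|_2 .$$

**Proof.** Let $\mathcal T(Z)=(\operatorname{tr}Z)I/q$, which is an orthogonal projection for the Hilbert-Schmidt inner product. By (6), $\mathcal E-\mathcal T$ has norm at most $\lambda$, and so does its adjoint. Write $\mathcal E_i=\mathcal T+(\mathcal E_i-\mathcal T)$ and expand. This gives
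$$\|(\mathcal E_1\otimes\dots\otimes\mathcal E_k)(Z)\|_2\le\sum_{S\subseteq\{1,\dots,k\}}\lambda^{k-|S|}\,\|\mathcal T_S(Z)\|_2,$$
where $\mathcal T_S$ applies $\mathcal T$ to the factors in $S$.

If $|S|\le k/2$, the term is at most $\lambda^{k/2}\|Z\|_2$. If $|S|>k/2$, then by (7),
$$\|\mathcal T_S(Z)\|_2^2=\frac{\|\operatorname{tr}_SZ\|_2^2}{q^{|S|}}\le\frac{\|Z\|_1^2}{q^{|S|}}\le\frac{R^k}{q^{|S|}}\|Z\|_2^2\le\lambda^{2|S|}\|Z\|_2^2,$$
so the term is at most $\lambda^k\|Z\|_2$. There are $2^k$ terms. ∎

We now combine the two. Put
$$\eta=\kappa^r(4\lambda)^{1/4}.$$

**Lemma 5.** *For all $k$, we have $\Xi^{\otimes k}\preceq\eta^k\,\Sigma^{\otimes k}$.*

**Proof.** For $x\in\{0,1\}^k$, let $\bar x$ be the complementary string. Let $U_{\mathbf j}^x$ be the tensor product whose $i$-th factor is $U_{j_i}$ if $x_i=0$ and $U_{j_i}^\dagger$ if $x_i=1$.

Given a product vector $\psi$, let $\psi_x=\langle xx|\psi\rangle$ be its component with both key strings equal to $x$. This is a product vector on the cells and $L^{\otimes k}$. With $\mathbf j$ uniformly distributed,
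$$\langle\psi|\Xi^{\otimes k}|\psi\rangle=\frac1{(2q)^k}\sum_x\mathbb E_{\mathbf j}\langle\psi_{\bar x}|\sigma_{\mathbf j}\otimes U_{\mathbf j}^x|\psi_x\rangle,\qquad\langle\psi|\Sigma^{\otimes k}|\psi\rangle=\frac1{(2q)^k}\sum_xw_x,$$
where $w_x=\langle\psi_x|\sigma_0^{\otimes k}\otimes I|\psi_x\rangle$. Since $\sum_x\sqrt{w_xw_{\bar x}}\le\sum_xw_x$, it suffices to prove, for each $x$,
$$\mathbb E_{\mathbf j}\big|\langle\psi_{\bar x}|\sigma_{\mathbf j}\otimes U_{\mathbf j}^x|\psi_x\rangle\big|\le\eta^k\sqrt{w_xw_{\bar x}} . \tag{9}$$

Let $\xi_{\mathbf j}$ and $\xi$ be the reduced operators on $L^{\otimes k}$ of the vectors
$$\big(\sigma_{\mathbf j}^{1/2}\otimes I\big)\psi_x\qquad\text{and}\qquad\big((\sigma_0^{\otimes k})^{1/2}\otimes I\big)\psi_x .$$
Define $\xi'_{\mathbf j}$ and $\xi'$ in the same way from $\psi_{\bar x}$. Then $\operatorname{tr}\xi=w_x$ and $\operatorname{tr}\xi'=w_{\bar x}$. The rank of $\xi$ is at most $R^k$, the dimension of the cells.

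For any $v\in L^{\otimes k}$, the vector $\phi=\langle v|\psi_x\rangle$ on the cells is a product vector, because $L^{\otimes k}$ belongs to Bob alone. By Lemma 3,
$$\langle v|\xi_{\mathbf j}|v\rangle=\langle\phi|\sigma_{\mathbf j}|\phi\rangle\le\kappa^{rk}\langle\phi|\sigma_0^{\otimes k}|\phi\rangle=\kappa^{rk}\langle v|\xi|v\rangle .$$
Thus $\xi_{\mathbf j}\le\kappa^{rk}\xi$ as operators, and likewise $\xi'_{\mathbf j}\le\kappa^{rk}\xi'$. Writing $U=U_{\mathbf j}^x$, we find
$$\begin{aligned}
\big|\langle\psi_{\bar x}|\sigma_{\mathbf j}\otimes U|\psi_x\rangle\big|
&\le\Big\|\sqrt{\xi'_{\mathbf j}}\;U\sqrt{\xi_{\mathbf j}}\Big\|_1\\
&\le\kappa^{rk}\big\|\sqrt{\xi'}\,U\sqrt\xi\big\|_1\\
&\le\kappa^{rk}(w_xw_{\bar x})^{1/4}\Big(\operatorname{tr}\sqrt{\xi'}\,U\sqrt\xi\,U^\dagger\Big)^{1/2}.
\end{aligned}$$
The first inequality bounds the overlap of two vectors by the root fidelity of their reduced operators. The second holds because the fidelity increases with each argument. The third is Hölder's inequality with exponents $4,2,4$, applied to $\xi'^{1/4}\cdot(\xi'^{1/4}U\xi^{1/4})\cdot\xi^{1/4}$.

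Averaging $U_{\mathbf j}^x(\cdot)U_{\mathbf j}^{x\dagger}$ over $\mathbf j$ gives a map of the form in Lemma 4. By Cauchy-Schwarz and that lemma with $Z=\sqrt\xi$,
$$\mathbb E_{\mathbf j}\operatorname{tr}\sqrt{\xi'}\,U_{\mathbf j}^x\sqrt\xi\,U_{\mathbf j}^{x\dagger}\le(2\sqrt\lambda)^k\sqrt{w_xw_{\bar x}} .$$
Concavity of the square root now gives (9). ∎

**Proposition 6.** *The state (8) satisfies $E_D(\zeta)\le\log(1+\eta)$.*

**Proof.** Expand $\zeta^{\otimes n}=(\hat\zeta+\Xi)^{\otimes n}$. Up to the order of factors, each term is $\Xi^{\otimes k}\otimes\hat\zeta^{\otimes(n-k)}$. Since $\hat\zeta$ is separable, Lemma 5 and (4) allow us to replace $\Xi^{\otimes k}$ by $(\eta\Sigma)^{\otimes k}$. Summing the terms gives
$$\zeta^{\otimes n}\preceq(\hat\zeta+\eta\Sigma)^{\otimes n}.$$
Apply Lemma 2 with $\Omega=\hat\zeta+\eta\Sigma$. ∎

For fixed $r$, the bound tends to zero with $\lambda$.

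## Supplementary Note 3

### Finding the Position With Bound Entanglement

Suppose that Alice and Charlie share one copy of $\beta$ for every cell of $\zeta$. For each cell, Charlie measures $\{\Phi_3,I-\Phi_3\}$ on his qutrit of the cell and his qutrit of the corresponding $\beta$, and he announces the result. We call this the *cell measurement*.

**Lemma 7.** *After the cell measurement there is a joint operation on Alice's qutrits and Bob's share of $\zeta$ which succeeds with probability $1-f$, where $f=(80/81)^r$. On success, the key qubits of Charlie and Bob are in the state $\Phi_2$.*

**Proof.** For each cell, perform the same two-outcome measurement on Bob's qutrit of the cell and Alice's qutrit of $\beta$. Say that the cell *clicks* if both this measurement and Charlie's give $\Phi_3$. The two projectors together form $\Phi_9$ between the cell and $\beta$. A cell in state $\nu$ therefore clicks with probability
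$$\operatorname{tr}\Phi_9(\nu\otimes\beta)=\tfrac19\operatorname{tr}\nu\beta^T=\tfrac19\operatorname{tr}\nu\beta .$$
This is $0$ for $\nu_0$ and $1/81$ for $\nu_1$.

In the $j$-th term of (8), clicks thus occur only in row $j$, and at least one occurs with probability $1-f$. In that case apply $W_j^\dagger$. Within each term the cells are in a product with the key qubits and $L$, so the result is $\Phi_2\otimes I_L/q$. ∎

### The Repeater Protocol

The key will come from the following states, constructed in Supplementary Note 4 of [3]. For every $d$ there is a PPT state
$$\rho_d=(1-p)\gamma+p\,\sigma,\qquad p=\frac1{\sqrt d+1}, \tag{10}$$
where $\sigma$ is a state and $\gamma$ is a private bit whose shield has dimension $d$ on each side.

**Theorem 8.** *For every $\epsilon>0$ there are finite-dimensional states $\rho_{AC_A}$ and $\tilde\rho_{C_BB}$ such that $\rho$ is PPT, and hence $E_D(\rho)=0$, while*
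$$E_D(\tilde\rho)\le\epsilon\qquad\text{and}\qquad K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\ge1-\epsilon .$$
*The rate is achieved by a protocol in which Charlie measures each copy of $\rho\otimes\tilde\rho$ separately, broadcasts the outcome and does nothing else.*

**Proof.** Let $d=2^\ell$ and
$$\rho=\rho_d\otimes\beta^{\otimes(\ell+1)rN},\qquad\tilde\rho=\zeta^{\otimes(\ell+1)} .$$
The state $\rho$ is a product of PPT states and so is PPT. By Proposition 6,
$$E_D(\tilde\rho)\le(\ell+1)\log(1+\eta). \tag{11}$$

*The protocol.* Charlie's share of $\rho_d$ consists of a key qubit $c_0$ and shield qubits $c_1,\dots,c_\ell$. For $0\le i\le\ell$, let $c_i'$ and $b_i$ be Charlie's and Bob's key qubits in the $i$-th copy of $\zeta$.

Charlie performs the cell measurement on every copy of $\zeta$, and a Bell measurement on every pair $c_ic_i'$. He broadcasts all outcomes. Let $\tau$ be the resulting state of everything that Alice and Bob hold, including their records of the broadcast.

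Charlie has been traced out of $\tau$, so distilling private states from copies of $\tau$ is a valid repeater protocol. Therefore
$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\ge K_D(\tau)\ge H(X|E)-H(X|Y).$$
Here $E$ purifies $\tau$, and $X$ is the value of Alice's key qubit in the computational basis. For $Y$, Bob measures $b_0$ in the computational basis and adds the parity of $c_0$ and $c_0'$, which is part of Charlie's Bell outcome.

*Correctness.* In $\zeta$ the values of $c_0'$ and $b_0$ always agree, so $Y$ equals the value of $c_0$. By (10), $\Pr(X\ne Y)\le p$. Hence $H(X|Y)\le h(p)$.

*Secrecy.* Let $\Delta$ dephase Alice's key qubit. Since $E$ purifies $\tau$,
$$H(X|E)=S(\Delta(\tau))-S(\tau)=D(\tau\|\Delta(\tau)).$$

To bound this relative entropy we use a joint channel $\mathcal D$ on Alice's and Bob's systems, which is not part of the protocol. It first performs the operation of Lemma 7 on each copy of $\zeta$. It then applies to each $b_i$ the Pauli correction of teleportation. Finally it discards everything except $b_0,\dots,b_\ell$ and Alice's share of $\rho_d$.

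The operation of Lemma 7 acts on different systems from Charlie's Bell measurements, so we may regard it as happening first. If it succeeds on all $\ell+1$ copies, Charlie's share of $\rho_d$ is teleported exactly. Thus
$$\mathcal D(\tau)\ge(1-f)^{\ell+1}\rho_d\ge(1-\delta)\gamma,\qquad\delta=p+(\ell+1)f .$$
So $\mathcal D(\tau)$ passes the test $\Pi_\gamma$ with probability at least $1-\delta$.

The channel $\mathcal D$ does not act on Alice's key qubit, and so it commutes with $\Delta$. Since $\Delta(\Pi_\gamma)\le I/2$, the state $\mathcal D(\Delta(\tau))$ passes the test with probability at most $1/2$. For $\delta\le1/2$, data processing gives $H(X|E)\ge1-h(\delta)$. Altogether,
$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\ge1-2h(\delta). \tag{12}$$

*Parameters.* Choose $\delta_0\in(0,1/2]$ with $2h(\delta_0)\le\epsilon$. Then choose, in this order,

1. $\ell$ such that $p\le\delta_0/2$;
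2. $r$ such that $(\ell+1)(80/81)^r\le\delta_0/2$;
3. $\lambda$ such that $(\ell+1)\log\big(1+\kappa^r(4\lambda)^{1/4}\big)\le\epsilon$;
4. $N$ and $q$ as in (6) and (7).

The quantity $\delta$ does not depend on $\lambda$, $N$ or $q$. The claim now follows from (11) and (12). ∎

## Supplementary Note 4

### Joint Distillable Entanglement Bound

In this note Alice and Bob are treated as one party when entanglement is distilled. Let $\mathsf A$ and $\mathsf B$ denote all of their systems, and let $E_1$ and $E_2$ purify the two links. We call $\mathsf AE_1$ side 1 and $\mathsf BE_2$ side 2.

For a state $\omega$ on both sides, with marginals $\omega_1$ and $\omega_2$, give a purifying system $C$ to Charlie and set
$$G(\omega)=E_D^{C:\mathsf{AB}}\big(\operatorname{tr}_{E_1E_2}|\omega\rangle\langle\omega|\big).$$
This does not depend on the choice of purification. It is concave in $\omega$, because Charlie can realise any decomposition of $\omega$ by a measurement.

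Every repeater protocol can be refined without changing its output. All messages are broadcast, each party keeps what it would have discarded, and at the end Charlie measures all his systems in a basis and announces the result. For each transcript $t$, which occurs with probability $p_t$, the state $\Psi^t$ of $\mathsf AE_1\mathsf BE_2$ is then pure. The original output is a marginal of $\sum_tp_t\Psi^t$.

**Lemma 9.** *For every refined protocol on $\rho\otimes\tilde\rho$,*
$$E_D^{C:AB}(\rho\otimes\tilde\rho)\ge\sum_tp_t\,G(\Psi_1^t\otimes\Psi_2^t).$$

**Proof.** Alice and Charlie can run the protocol using only $\rho$. Charlie prepares a purification of $\tilde\rho$ in his laboratory and plays Bob's part as well as his own. With probability $p_t$ he ends up holding a purification of $\Psi_1^t$. In the same way, using only $\tilde\rho$, he obtains a purification of $\Psi_2^t$ with probability $p_t$.

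Do both, independently, on $n$ copies of each link. For every $\delta>0$, with probability tending to one, each $t$ occurs at least $n(p_t-\delta)$ times on each link. Pair up copies with the same $t$, and distil from these pairs at rate $G(\Psi_1^t\otimes\Psi_2^t)$. ∎

The next lemma follows from two applications of [14, Lemma 3.3], with the channels $\operatorname{tr}_{E_1}$ and $\operatorname{tr}_{E_2}$. We include a short direct proof. It hides correlated copies by shuffling, an idea used for the entanglement cost in [22]. The norm computation is a quantum version of the one for the broken sample problem [23].

**Lemma 10.** *For every $\omega$, we have $G(\omega)\le G(\omega_1\otimes\omega_2)$.*

**Proof.** For $0<\theta<1$ let $\omega_\theta=(1-\theta)\,\omega_1\otimes\omega_2+\theta\omega$. Let $\bar\omega$ be the average of $\omega_\theta^{\otimes n}$ over all permutations $\pi$ of the $n$ copies of side 2. We first show that, for small $\theta$,
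$$F\big(\bar\omega,(\omega_1\otimes\omega_2)^{\otimes n}\big)\ge1-c\theta^2, \tag{13}$$
with $c$ independent of $n$ and $\theta$.

For a state $\sigma$, give the operators on its support the inner product $\langle Z,Z'\rangle_\sigma=\operatorname{tr}Z^\dagger\sigma^{-1/2}Z'\sigma^{-1/2}$. It is multiplicative under tensor products, and $\langle\sigma,Z\rangle_\sigma=\operatorname{tr}Z$. Both partial traces of $\omega-\omega_1\otimes\omega_2$ vanish. Its Schmidt decomposition therefore gives
$$\omega_\theta=a_0\otimes b_0+\theta\sum_{i\ge1}s_i\,a_i\otimes b_i,$$
where $\{a_i\}$ and $\{b_i\}$ are finite orthonormal families with $a_0=\omega_1$ and $b_0=\omega_2$. Put $c=\sum_is_i^2$ and assume $2c\theta^2<1$.

Expand $\omega_\theta^{\otimes n}$ over strings $(i_1,\dots,i_n)$. The operators $a_{i_1}\otimes\dots\otimes a_{i_n}$ are orthonormal. The permutation average of $b_{i_1}\otimes\dots\otimes b_{i_n}$ has squared norm equal to one over the number of distinct rearrangements of the string. Each type of string thus contributes once:
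$$\|\bar\omega\|^2_{(\omega_1\otimes\omega_2)^{\otimes n}}=\sum_{k_1+k_2+\dots\le n}\ \prod_{i\ge1}(\theta s_i)^{2k_i}\le\prod_{i\ge1}\frac1{1-\theta^2s_i^2}\le\frac1{1-c\theta^2}.$$
The logarithm of the left hand side is the sandwiched Rényi divergence of order $2$. It is at least the divergence of order $1/2$, which equals $-\log F$ [24]. This proves (13).

Now purify $\bar\omega$ by giving Charlie a coherent record of $\pi$ and the purifying systems of $\omega_\theta^{\otimes n}$. He measures and announces $\pi$, and Bob undoes it on his systems. The remaining permutation acts only on the copies of $E_2$ and has no effect on the parties. They can thus distil at any rate below $G(\omega_\theta)$, with fidelity tending to one.

By (13) and Uhlmann's theorem, Charlie can locally turn a purification of $(\omega_1\otimes\omega_2)^{\otimes n}$ into a state with fidelity at least $1-c\theta^2$ to this purification. The same protocol then achieves fidelity at least $1-c\theta^2-o(1)$, by the triangle inequality for the Bures angle. Lemma 1, the limit $n\to\infty$ and concavity give
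$$G(\omega_1\otimes\omega_2)\ge(1-2c\theta^2)\,G(\omega_\theta)\ge(1-2c\theta^2)\big[(1-\theta)G(\omega_1\otimes\omega_2)+\theta G(\omega)\big].$$
Subtract $G(\omega_1\otimes\omega_2)$, divide by $\theta$ and let $\theta\to0$. ∎

The last lemma converts key into entanglement.

**Lemma 11.** *Let $\Psi$ be a pure state of $\mathsf AE_1\mathsf BE_2$ that passes a privacy test for $m$ key bits with probability $1-\epsilon$. Then*
$$G(\Psi_1\otimes\Psi_2)\ge(1-16\sqrt\epsilon)\,m-1 .$$

**Proof.** Put $\delta=\sqrt\epsilon$. We may assume $\delta<1/16$. The normalised projection of $\Psi$ onto the test has the form
$$|\Gamma\rangle=2^{-m/2}\sum_x|xx\rangle\,V_x|\chi\rangle,$$
where $\chi$ is a unit vector on all systems other than the keys. It satisfies $\frac12\|\Gamma-\Psi\|_1=\delta$. Give Charlie a copy of the key:
$$|\Theta\rangle=2^{-m/2}\sum_x|x\rangle_C\,|xx\rangle\,V_x|\chi\rangle .$$
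By undoing $V_x$ and erasing one of their two copies of $x$, Alice and Bob together turn $\Theta$ into $\Phi_{2^m}$, shared with Charlie. Each side already holds a copy of $x$ in $\Gamma$, so $\Theta$ has the same marginals $\Gamma_1$ and $\Gamma_2$.

It remains to correct these marginals to $\Psi_1$ and $\Psi_2$, for which we use the smoothing operators of [25]. For $i=1,2$, let $Q_i$ be the positive part of $\Gamma_i-\Psi_i$, so that $\operatorname{tr}Q_i\le\delta$ and $\Gamma_i\le\Psi_i+Q_i$. Set
$$T_i=\Psi_i^{1/2}(\Psi_i+Q_i)^{-1/2},$$
with the inverse taken on the support. Then $\|T_i\|\le1$ and $T_i\Gamma_iT_i^\dagger\le\Psi_i$. Since $I-\frac12(T_i+T_i^\dagger)\ge0$ and the square root is operator monotone,
$$1-\operatorname{Re}\operatorname{tr}T_i\Gamma_i\le\operatorname{tr}(\Psi_i+Q_i)-\operatorname{tr}\Psi_i^{1/2}(\Psi_i+Q_i)^{1/2}\le\delta .$$
Hence the vectors $(I-T_i)|\Theta\rangle$ and $(I-T_i^\dagger)|\Theta\rangle$ have squared norm at most $2\delta$. The identity $T_1T_2=T_1+T_2-I+(I-T_1)(I-T_2)$ then gives
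$$\operatorname{Re}\langle\Theta|T_1T_2|\Theta\rangle\ge1-4\delta .$$

Let $\omega'$ be the reduced operator of $T_1T_2|\Theta\rangle$ on the two sides. Its marginals satisfy $\omega_i'\le T_i\Gamma_iT_i^\dagger\le\Psi_i$. Therefore
$$\omega=\omega'+\frac{(\Psi_1-\omega_1')\otimes(\Psi_2-\omega_2')}{1-\operatorname{tr}\omega'}$$
is a state with marginals exactly $\Psi_1$ and $\Psi_2$. The second term is omitted if $\operatorname{tr}\omega'=1$.

Purify the second term in an orthogonal subspace of Charlie's system, and add the result to $T_1T_2|\Theta\rangle$. This is a purification of $\omega$ with fidelity at least $1-8\delta$ to $\Theta$. By Lemma 1, $G(\omega)\ge(1-16\delta)m-1$. Lemma 10 finishes the proof. ∎

We now come to the main result of this note.

**Theorem 12.** *For all finite-dimensional states $\rho_{AC_A}$ and $\tilde\rho_{C_BB}$,*
$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le E_D^{C:AB}(\rho\otimes\tilde\rho).$$
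*More precisely, if a protocol on $n$ copies of each link comes within $\epsilon$ in trace norm of a private state with $m$ key bits, then*
$$(1-16\sqrt\epsilon)\,m\le n\,E_D^{C:AB}(\rho\otimes\tilde\rho)+1 .$$

**Proof.** Refine the protocol, and let $\Psi^t$ fail the privacy test with probability $\epsilon_t$. Then $\sum_tp_t\epsilon_t\le\epsilon$. Apply Lemma 9 to the links $\rho^{\otimes n}$ and $\tilde\rho^{\otimes n}$, and Lemma 11 to each $\Psi^t$. By concavity of the square root,
$$n\,E_D^{C:AB}(\rho\otimes\tilde\rho)\ge\sum_tp_t\big[(1-16\sqrt{\epsilon_t})\,m-1\big]\ge(1-16\sqrt\epsilon)\,m-1 .$$
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

**Corollary 13.** *If $\rho_{AC_A}=\tilde\rho_{BC_B}$, then $E_D(\rho)\le K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le2E_D(\rho)$.*

**Proof.** Distillation followed by swapping gives the lower bound. Across the cut $C:AB$ the two links form $\rho^{\otimes2}$, so Theorem 12 gives the upper bound. ∎
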